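# The optimal smoothness of online bipartite matching with imperfect advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bipartite matching under random arrivals, given a predicted histogram of the types of the online vertices. Suppose that the true and predicted graphs both have perfect matchings, and that an $\eta$ fraction of the histogram is wrong. Choo, Gouleakis, Ling and Bhattacharyya (2024) obtain competitive ratio $1-\eta$ by following a predicted matching. We show that the best possible ratio is $1-\eta+\eta^{\Theta(1/\eta)}$ as $\eta\to0$. Their guarantee can therefore be improved, but not by any fixed power of $\eta$. The impossibility result holds even for algorithms that know $\eta$ and need not be robust. The matching algorithm does not know $\eta$, and it can be combined with any advice-free baseline at a vanishing cost.

## 1 Introduction

In online bipartite matching, $n$ offline vertices are known in advance and $n$ online vertices arrive one at a time. Each arrival reveals its *type*, which is its set of neighbors, and must at once be matched to a free neighbor or rejected. In applications such as advertising, past traffic gives a forecast $\hat c$ of the true type counts $c^*$.

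Choo et al. [CGLB24] showed how to use this advice when the arrival order is uniformly random. Their algorithm TestAndMatch estimates the error
$$\eta=\|c^*-\hat c\|_1/(2n)$$
from a short prefix. It then runs either an advice-free $\beta$-competitive baseline, or a routine Mimic that copies a maximum matching of the predicted graph. Call an instance *perfect* if the true and predicted graphs both have perfect matchings. On such instances, their ratio is essentially $\max\{1-\eta,\beta\}$.

The line $1-\eta$ writes off one match for every wrong prediction, although a perfect matching still exists. Random order seems to leave room for much more, since the algorithm sees a representative sample of the input while most of its decisions are still open. Let $R_n(\eta)$ be the best expected ratio that a randomized algorithm can guarantee on all perfect instances of size $n$ with error at most $\eta$.

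**Goal 1.1.** *Determine how far $R_n(\eta)$ lies above $1-\eta$. Can the slope be improved? Can one at least gain a term such as $\eta^2$?*

Both answers are negative, and we find the size of the possible gain up to the constant in its exponent.

**Theorem 1.2.** *There are constants $c,C>0$ such that, for all sufficiently small $\eta>0$ and all $n$ sufficiently large in terms of $\eta$,*
$$1-\eta+\eta^{C/\eta}\ \le\ R_n(\eta)\ \le\ 1-\eta+\eta^{c/\eta}.$$

The theorem combines two contributions.

**1. Impossibility under random arrivals.**
A histogram does not say which copies of a type are the unpredicted ones. An adversary can therefore hide its errors among correctly predicted copies until it is too late to use them. This alone gives the explicit asymptotic bound $1-\eta+\eta\,2^{-1/(12\eta)}$ (Theorem 3.1). At $\eta=0.01$, for example, Mimic attains $0.99$ and no algorithm attains $0.99004$ for large $n$. The tight bound (Theorem 3.2) needs a second idea, which makes even strong statistical evidence of an error unprofitable to act on.

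**2. An algorithm that matches the bound.**
Our algorithm Reroute repairs the predicted matching along short alternating paths. It matches at least as many vertices as Mimic in every run, and gains $\eta^{O(1/\eta)}n$ in expectation (Theorem 4.1). If all unpredicted vertices have types absent from the advice, it can gain $\Omega(\eta^5n)$ (Proposition 4.5). Extra copies of predicted types are thus necessary for our hardness results.

## 2 Preliminaries and related work

Both $c^*$ and $\hat c$ sum to $n$. The maximum matching sizes of the true and predicted graphs are $n^*$ and $\hat n$, and $k=\|c^*-\hat c\|_1/2$ is the *number of errors*. On a perfect instance Mimic matches exactly $n-k$ vertices. We define the *gain* of an algorithm as
$$\Gamma=(\text{number of matches})-(n-k).$$

A *history* $h$ is a sequence of types. Write $(x)_i=x(x-1)\cdots(x-i+1)$. If type $t$ occurs $h(t)$ times in $h$, then
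$$\Pr[\text{the arrivals begin with }h]=\frac{\prod_t (c^*(t))_{h(t)}}{(n)_{|h|}}.\tag{1}$$

### 2.1 Advice-free online bipartite matching

Ranking is $(1-1/e)$-competitive under adversarial arrivals [KVV90] and $0.696$-competitive in random order [MY11]. No algorithm beats $1-e^{1-e}\approx0.821$ in random order ([CGPV25], improving on [MOS12]). Planting an advice-free hard instance on an $\eta$ fraction of the vertices cannot force a loss above $0.304\,\eta$, because Ranking can be run on that part.

### 2.2 Learning-augmented algorithms for matching

The closest works are [CGLB24] and its extension by Burathep, Erlebach and Moses [BEM26], who allow any $n^*$ provided that $\hat n=\Omega(n)$. Both use the advice through Mimic. We know of no earlier improvement on $1-\eta$ for small $\eta$, and of no earlier proof that its slope is optimal in random order.

In the semi-online model of Kumar et al. [KPSSV19], the algorithm is told $(1-\delta)n$ vertices that are certain to arrive. There a quadratic gain is possible even under adversarial arrivals. They also give bounds for an *agnostic* variant, which is our error model with adversarial order. In that setting $1-\eta$ is optimal for $\eta\le1/4$, as the standard two-vertex gadget used in [CGLB24] shows. That argument presents the errors last, which random order forbids.

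| Setting | Algorithm | Hardness |
|---|---|---|
| Semi-online (see [KPSSV19]) | $1-\delta+(1-1/e)\delta^2$ | $1-\delta e^{-\delta}$ |
| Histogram, random order [CGLB24] | $1-\eta$ | none in terms of $\eta$ |
| Histogram, random order (this work) | $1-\eta+\eta^{O(1/\eta)}$ | $1-\eta+\eta^{\Omega(1/\eta)}$ |

Other work treats suggested matches in adversarial settings [JM22, CJS25], and predicted edge weights with a multiplicative error measure [BHM26].

### 2.3 From small distributions to large instances

We use the following routine form of Yao's principle.

**Lemma 2.1.** *Consider a distribution over perfect instances of size $N$ that share the same advice. Suppose that $\mathbb E[k]=\kappa N$ and that every deterministic algorithm has $\mathbb E[\Gamma]\le\gamma N$. Then for $0<\eta\le\kappa$,*
$$\limsup_{n\to\infty}R_n(\eta)\le1-\eta+\gamma\eta/\kappa .$$

*Proof.* Take $w=\lfloor(\eta n-n^{2/3})/(\kappa N)\rfloor$ independent, vertex-disjoint copies, and pad to size $n$ with correctly predicted isolated edges. An algorithm for the union gives a randomized algorithm for any one copy, by simulating the rest and the interleaving. Its expected number of matches is therefore at most
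$$n-w\kappa N+w\gamma N=(1-\eta+\gamma\eta/\kappa+o(1))n.$$
The number of errors has mean at most $\eta n-n^{2/3}$ and variance $O(n)$, so it is at most $\eta n$ with probability $1-o(1)$. Conditioning on this event changes the expected number of matches by $o(n)$. ∎

## 3 Impossibility for the random arrival model

Our instances are built from two pieces.

- A *lane of length $d$* has offline vertices $u_1,\dots,u_{d+1}$ and online vertices $v_1,\dots,v_{d+1}$. For $i\le d$, the type of $v_i$ is $\{u_i,u_{i+1}\}$. The *stopper* $v_{d+1}$ has type $\{u_{d+1}\}$.
- A *source of multiplicity $m$* is a type with advice count $m$. It consists of $m$ private offline vertices and the vertex $u_1$ of each lane that it *feeds*.

We call $u_i$ the *home* of $v_i$, and say that $v_i$ *moves* if it is not matched to its home. Being rejected counts as moving. Counting the offline vertices after $u_i$ gives the following observation.

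> **(∗)** If $v_i$ moves and $v_i,\dots,v_{d+1}$ all belong to the true graph, then one of them ends up unmatched.

### 3.1 Hiding errors among predicted copies

**Theorem 3.1.** *For $0<\eta\le1/12$, we have $\limsup_n R_n(\eta)\le1-\eta+\eta\,2^{-1/(12\eta)}$.*

*Proof.* Let $a=\lfloor1/(12\eta)\rfloor$. The advice is a source $Y$ of multiplicity $2a-1$ feeding one lane of length $2a$, so $N=4a$. With probability $2/3$ the instance is *plain*, meaning that the advice is correct. Otherwise it is *flipped*, meaning that the stopper is replaced by another copy of $Y$. Both instances are perfect, and $\kappa=1/(12a)\ge\eta$.

Let $h$ be the history up to and including the first arrival among $v_1,\dots,v_{2a}$. Let $E$ be the event that this vertex moves, and let $y=h(Y)$. In the plain instance, (∗) gives $\Gamma\le-\mathbf 1[E]$. In the flipped instance $\Gamma\le\mathbf 1[E]$, since a perfect matching moves every lane vertex. For $y\le a$, (1) gives
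$$\Pr[\text{flipped},h]\le\frac12\cdot\frac{2a}{2a-y}\Pr[\text{plain},h]\le\Pr[\text{plain},h].$$
For a deterministic algorithm $h$ determines $E$, so these histories contribute at most $0$ to $\mathbb E[\Gamma]$.

The flipped instance has $2a$ copies of $Y$ and $2a$ lane vertices. For $y>a$, the first $a+1$ arrivals must all be copies of $Y$, which has probability at most $2^{-a-1}$. Hence $\mathbb E[\Gamma]\le2^{-a-1}/3=2^{-a-1}\mathbb E[k]$. Now apply Lemma 2.1. ∎

### 3.2 The tight construction

**Theorem 3.2.** *There is a constant $c>0$ such that $\limsup_nR_n(\eta)\le1-\eta+\eta^{c/\eta}$ for all sufficiently small $\eta>0$.*

**Intuition behind the construction.** In the instance above, all copies of $Y$ precede the lane with probability $2^{-O(1/\eta)}$, and the algorithm then knows that it should move the lane. To make this rarer, we let one source feed $j$ lanes and multiply both its count and its excess by $j$. Certainty now comes in time with probability only $j^{-\Omega(1/\eta)}$. However, an excess of $j$ copies can produce strong evidence long before it produces certainty.

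We counter this with *decoys*, in which a block in the first half of a lane is missing. Evidence takes time to accumulate, and a block that has had no arrival during that time is more likely to be missing than late. Moving a vertex in the second half then loses a match. To keep the instance perfect, we refill missing blocks through very long paths, called *pipes*, on which the algorithm must commit before it has learned anything useful.

**The advice.** Let $j$ be a sufficiently large integer, and set
$$r=j^2,\quad b=j^4,\quad L=j^6,\quad m=j^7,\quad P=j^{10},\quad H=j^{11},\quad Q=j^{14},\quad M=j^{21}.$$

- There are $Q$ *gadgets*. Gadget $g$ is a source $Y_g$ of multiplicity $m$ feeding $j$ lanes of length $2L$. The *head* of a lane is $v_1,\dots,v_L$, and its *tail* is $v_{L+1},\dots,v_{2L}$. Each head is split into $r$ *blocks* of $b$ vertices.
- There are $P$ *pipes*. A pipe has offline vertices $u'_1,\dots,u'_H$ and online vertices $v'_1,\dots,v'_H$, and $u'_i$ is the home of $v'_i$. For $i<H$, the type of $v'_i$ is $\{u'_i,u'_{i+1}\}$. The vertex $v'_H$ is adjacent to $u'_H$ and to the home of every head vertex of every lane.
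- One further source $Z$, of multiplicity $M$, feeds all pipes through their vertices $u'_1$.

The size is $N=5j^{21}+j^{15}\le6j^{21}$, and the predicted graph has a perfect matching.

**The true graph.** Each gadget independently takes one of the following states.

- *Flipped*, with probability $p=10^{-3}$. Its $j$ stoppers are replaced by $j$ copies of $Y_g$.
- *Decoy*, with probability $q=2^{-j}$ for each of its $j^3$ blocks. The $b$ vertices of that block are replaced by $b$ copies of $Z$.
- *Plain*, with the remaining probability, which is at least $1/2$. Nothing changes.

If there are at most $L$ decoys, the true graph has a perfect matching. In a flipped gadget, shift every lane forward and match the extra copies of $Y_g$ to the vertices $u_1$. Each of the at most $bL=P$ extra copies of $Z$ shifts a pipe of its own, whose last vertex takes the home of a missing head vertex. We analyze the unconditioned distribution, and condition on having at most $L$ decoys at the end.

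Fix a deterministic algorithm. For a vector $s$ of states, let $\Pr[s,h]$ be the probability that the states are $s$ and the arrivals begin with $h$.

**Lemma 3.3.** *Let $g$ be plain in $s$. Obtain $s^{\rm f}$ by flipping $g$, and $s^{\rm d}$ by making $g$ a decoy on some block. Then:*

- (a) *If $h(Y_g)\le2L$, then $\Pr[s^{\rm f},h]\le\frac1{20}\Pr[s,h]$.*
- (b) *If $h(Y_g)\le m$, then $\Pr[s^{\rm f},h]\le j^{8j}\Pr[s,h]$.*
- (c) *If $h(Z)\le j^{17}$, then $\Pr[s^{\rm d},h]\le15q\Pr[s,h]$.*
- (d) *If $h(Z)\ge j^{19}$ and $h$ has no vertex of the block, then $\Pr[s^{\rm d},h]\ge q\,e^{j^2/4}\Pr[s,h]$.*

*Proof.* Let $y=h(Y_g)\le m$. By (1), $\Pr[s^{\rm f},h]\le2p\frac{(m+j)_y}{(m)_y}\Pr[s,h]$. The fraction is at most $\binom{m+j}{j}\le j^{8j}$, which gives (b). For $y\le2L$ it is at most $\exp\frac{2Lj}{m-2L}\le e^3$, which gives (a).

Let $z=h(Z)$, and let $M_s\in[M,2M]$ be the number of copies of $Z$ under $s$. We may assume that $z\le M_s$ and that $h$ avoids the block, since otherwise (c) and (d) are trivial or vacuous. By (1), $\Pr[s^{\rm d},h]$ equals $\frac{(M_s+b)_z}{(M_s)_z}\Pr[s,h]$ times a factor in $[q,2q]$. In case (c) the fraction is at most $(1+2b/M)^{j^{17}}\le e^2$. In case (d) it is at least $(1+\frac b{2M})^{j^{19}}\ge e^{j^2/4}$. ∎

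Call the arrival order *typical* if all of the following hold.

- (T1) In every lane of every gadget $g$, at most $m$ copies of $Y_g$ precede the first tail arrival.
- (T2) For every $g$, fewer than $L$ copies of $Y_g$ precede the $j^{19}$-th copy of $Z$.
- (T3) Every pipe has an arrival before the $j^{17}$-th copy of $Z$.

**Lemma 3.4.** *The order is atypical with probability at most $\delta:=j^{-2L/3}$.*

*Proof.* Fix the states. In each case, restrict the order to the two groups of vertices involved.

If (T1) fails for a lane, its $L$ tail vertices all lie in the last $L+j$ positions. This has probability at most $((L+j)/m)^L\le(2/j)^L$.

If (T2) fails for $g$, some $L$ copies of $Y_g$ lie in the first $2j^{19}$ positions. This has probability at most $\binom{2m}{L}(2j^{19}/M)^L\le(4e/j)^L$.

If (T3) fails for a pipe, its $H$ vertices avoid the first $j^{17}$ of at most $3M$ positions. This has probability at most $(1-j^{17}/(3M))^H\le e^{-j^7/3}$.

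A union bound over $\mathrm{poly}(j)$ events completes the proof. ∎

### 3.3 Charging gains to losses

A lane is *won* if its gadget is flipped and $v_1,\dots,v_{2L}$ all move. It is *lost* if its gadget is not flipped and one of its online vertices arrives and is left unmatched. Let $W$ and $X$ count the won and lost lanes. We also use four events.

- $D$: some gadget is a decoy.
- $A$: in some pipe, the first vertex to arrive moves.
- $B$: in some lane of a flipped gadget, the first tail vertex to arrive moves.
- $F=A\wedge\neg D\wedge\neg B$.

**Lemma 3.5.** *In every run, $\Gamma\le W-\frac12X+P\cdot\mathbf 1[A\wedge D]-\frac12\mathbf 1[F]$.*

*Proof.* All $k$ extra vertices are copies of sources, and all $k$ missing vertices belong to lanes. Hence
$$\Gamma=\sum_{\text{sources}}(\text{matched copies}-\text{multiplicity})-(\text{unmatched online lane and pipe vertices}).$$

A gadget that is not flipped contributes at most minus its number of lost lanes. In a flipped gadget, the number of matched copies of $Y_g$ is at most $m$ plus the number of lanes whose vertex $u_1$ they take. Each such lane either has an unmatched online vertex or is won.

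Without $D$, the source $Z$ and the pipes contribute at most $0$. In any case, a pipe whose vertex $u'_1$ is taken by $Z$ either has an unmatched online vertex or moves entirely, and the latter implies $A$. Thus
$$\Gamma\le W-X+P\cdot\mathbf 1[A\wedge D].\tag{2}$$
This proves the lemma when $F$ fails.

Now suppose that $F$ holds. Then $W=0$, so (2) gives $\Gamma\le-X$. There are exactly $k$ lanes in flipped gadgets, and in each of them some tail vertex $v_i$ is matched to its home. The vertices $u_{i+1},\dots,u_{2L+1}$ can then be matched only to $v_{i+1},\dots,v_{2L}$, so one of them stays free.

Moreover, some pipe vertex $v'_i$ moves. The $M$ private vertices of $Z$ and $u'_1,\dots,u'_i$ can then be matched only to the $M$ copies of $Z$ and $v'_1,\dots,v'_{i-1}$, so one of these stays free too. At least $k+1$ offline vertices are free, and hence $\Gamma\le-1$. Averaging the two bounds gives the claim. ∎

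For a lane in gadget $g$, let $h_1$ be the history up to and including the first arrival in its head or tail. Let $h_2$ be the history up to and including the first arrival in its tail. Let $E_i$ be the event that the last vertex of $h_i$ moves, and note that $h_i$ determines $E_i$. By (∗), either event makes the lane lost when $g$ is plain. The event $E_2$ also does so when $g$ is a decoy.

**Lemma 3.6.** *Fix a lane in gadget $g$, and let $\lambda$ be the probability that it is lost. Then:*

- (i) $\Pr[g\text{ is flipped},\ E_2,\ h_2(Y_g)\le2L]\le\lambda/20$.
- (ii) $\Pr[\text{the lane is won}]\le\lambda/4+\delta$.

*Proof.* For (i), sum Lemma 3.3(a) over the states of the other gadgets and the relevant values of $h_2$. The events on the right-hand side are disjoint, and the lane is lost in each.

For (ii), suppose that the lane is won and the order is typical. Then $g$ is flipped, $E_1$ and $E_2$ hold, and $h_1(Y_g)\le h_2(Y_g)\le m$ by (T1). There are three cases.

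**Case 1:** $h_2(Y_g)\le2L$. By (i), this has probability at most $\lambda/20$.

**Case 2:** every block of the lane has a vertex in $h_2$. Summing Lemma 3.3(b) as above gives
$$\Pr[g\text{ is flipped},\ E_1,\ h_1(Y_g)\le m]\le j^{8j}\lambda .$$
In the present case, the first $r-1$ arrivals of the lane after $h_1$ must be head vertices, as must the last vertex of $h_1$. Given the states and $h_1$, this has probability at most $2^{1-r}$. So the case has probability at most $2^{1-j^2}j^{8j}\lambda\le\lambda/10$.

**Case 3:** $h_2(Y_g)>2L$ and some block of the lane has no vertex in $h_2$. By (T2), $h_2(Z)\ge j^{19}$. Map each pair $(s^{\rm f},h_2)$ that can occur in this case to $(s^{\rm d},h_2)$, where $g$ is made a decoy on the first such block. Parts (b) and (d) of Lemma 3.3 give
$$\Pr[s^{\rm f},h_2]\le j^{8j}\,2^{j}e^{-j^2/4}\Pr[s^{\rm d},h_2]\le\tfrac1{10}\Pr[s^{\rm d},h_2].$$
The map is injective and each history ends at the first tail arrival, so the image events are disjoint. In each of them $g$ is a decoy and $E_2$ holds, so the lane is lost. This case has probability at most $\lambda/10$. ∎

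**Lemma 3.7.** $P\cdot\Pr[A\wedge D]\le\frac12\Pr[F]+\frac14\mathbb E[X]+P\delta$.

*Proof.* Let $h_0$ be the shortest prefix in which every pipe has had an arrival. It determines $A$. Let $A'$ be the event that $A$ holds, $h_0(Z)\le j^{17}$, and $h_0(Y_g)\le L$ for all $g$. By (T2) and (T3), $\Pr[A\setminus A']\le\delta$. Put $a=\Pr[A'\wedge\neg D]$.

Turn the decoys into plain gadgets one at a time, applying Lemma 3.3(c) to $h_0$ at each step. Summing over the possible nonempty sets of decoys and their blocks gives
$$\Pr[A'\wedge D]\le\big((1+15qj^3)^Q-1\big)\,a\le\frac a{4P}.\tag{3}$$

It remains to bound $a$. If $A'\wedge\neg D$ holds, then at least one of the following occurs: $F$ holds, the event of Lemma 3.6(i) holds for some lane, or $h_2(Y_g)>2L$ for some lane.

To bound the last possibility, condition on the states and on a value of $h_0$ satisfying $A'$. For a given lane, $h_2(Y_g)>2L$ requires that no tail vertex has arrived yet. It also requires that the next $L$ arrivals among its tail and the copies of $Y_g$ are all copies of $Y_g$. This has probability at most $\big(\frac{m+j}{m+j+L}\big)^L\le e^{-j^5/2}$, and the sum over all $Qj$ lanes is at most $1/2$. Therefore
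$$a\le\Pr[F]+\mathbb E[X]/20+a/2 .$$
So $a\le2\Pr[F]+\mathbb E[X]/10$, and (3) finishes the proof. ∎

### 3.4 Completing the impossibility proof

*Proof of Theorem 3.2.* Lemma 3.6(ii) gives $\mathbb E[W]\le\mathbb E[X]/4+Qj\delta$. Substituting this and Lemma 3.7 into Lemma 3.5 gives
$$\mathbb E[\Gamma]\le(Qj+P)\delta\le Nj^{-2L/3}.$$
Also, $\mathbb E[k]\ge pQj\ge N/(6000L)$.

There are more than $L$ decoys with probability at most $(Qj^3q)^L\le j^{-L}$. Conditioning on the complement makes every instance perfect, and changes $\mathbb E[\Gamma]$ and $\mathbb E[k]$ by at most $2Nj^{-L}$. So Lemma 2.1 applies with $\kappa\ge1/(10^4L)$ and $\gamma=j^{-L/2}$.

Given a small $\eta$, take $j=\lfloor(10^4\eta)^{-1/6}\rfloor$. Then $\eta\le\kappa$, $j\ge\eta^{-1/7}$ and $L=\Omega(1/\eta)$. Hence $\gamma\eta/\kappa\le j^{-L/2}=\eta^{\Omega(1/\eta)}$. ∎

## 4 Improving on Mimic in the random arrival model

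In this section the instance need not be perfect. Fix a maximum matching $\hat M$ of the predicted graph. Place one *reservation* on each offline vertex, with the type of its partner in $\hat M$. An offline vertex with no partner gets a reservation of a dummy type, which has no neighbors and never arrives.

Let $m_t$ be the number of reservations of type $t$, and write $c_t=c^*(t)$. Mimic matches
$$\mu=\sum_t\min(c_t,m_t)\ge\hat n-k$$
vertices, with equality when $\hat n=n$.

A *chain* $(v;a_1,\dots,a_d)$ consists of an online vertex $v$ and distinct reservations $a_1,\dots,a_d$. We require that $a_1$ sits on a neighbor of $v$, and that each $a_{i+1}$ sits on a vertex belonging to the type of $a_i$. Order chains by length and then lexicographically, using a fixed numbering of the reservations.

> **Algorithm 1: Reroute$(\ell,\theta)$**
>
> 1. Order the reservations of each type uniformly at random. Independently, *mark* each reservation with probability $\theta$.
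> 2. When a vertex $v$ of type $t$ arrives:
>    - If a reservation of type $t$ remains, *use* the first one: match $v$ to its location and delete it.
>    - Otherwise, take the first chain $(v;a_1,\dots,a_d)$ with $d\le\ell$ and $a_d$ marked. Match $v$ to the location of $a_1$, shift each $a_i$ with $i<d$ to the location of $a_{i+1}$, and *cancel* $a_d$.
>    - If there is no such chain, reject $v$.

Every free offline vertex always holds exactly one reservation, and the required chain can be found by breadth-first search. By Reroute without parameters we mean the algorithm that draws an integer $\ell\ge4$ with probability $2^{3-\ell}$ and sets $\theta=\ell^{-4\ell}$.

**Intuition behind Reroute.** A cancellation trades a match that may happen for one that does happen, so it cannot hurt. It helps when the cancelled reservation would have gone unused. Sparse marks keep different chains from interfering with each other. Kumar et al. [KPSSV19] also set aside random offline vertices for unpredicted arrivals. Our analysis changes one mark at a time, much as the analysis of Ranking in [DJK13] changes one rank.

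**Theorem 4.1.** *Reroute matches at least $\mu$ vertices in every run. If $\varepsilon=(n^*-\mu)/n$ is positive, then it matches at least $\mu+(\varepsilon/5)^{45/\varepsilon}\,n$ vertices in expectation. In particular, on a perfect instance with error $\eta$ its ratio is at least*
$$\varphi(\eta):=1-\eta+(\eta/5)^{45/\eta},\qquad\text{where }\varphi(0):=1.$$

### 4.1 Effect of cancellations on the matching size

Let $x_t$ be the number of cancelled reservations of type $t$, and let $x=\sum_tx_t$.

**Lemma 4.2.** *Reroute$(\ell,\theta)$ matches exactly $\mu+\sum_t\min\{x_t,(m_t-c_t)^+\}$ vertices.*

*Proof.* If a reservation of type $t$ is left at the end, then every arrival of type $t$ used one. So exactly $(m_t-x_t-c_t)^+$ reservations of type $t$ are left. The matching has size $n-\sum_t(m_t-x_t-c_t)^+$, while $\mu=n-\sum_t(m_t-c_t)^+$. ∎

A *packing* is a family of chains of length at most $\ell$ in the initial configuration, with two properties. No two chains share an online vertex or a reservation, and at most $(m_t-c_t)^+$ chains end with a reservation of type $t$.

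Generate the arrival order from independent uniform times in $[0,1]$. Fix a time $T$, and let $N_t$ count the arrivals of type $t$ by time $T$. A chain $(v;a_1,\dots,a_d)$ is *open* if both of the following hold.

- The vertex $v$, of type $t$, arrives by time $T$ and after at least $m_t$ other vertices of its type.
- Each $a_i$, of type $t_i$, has position greater than $N_{t_i}$ in the order of its type.

**Lemma 4.3.** *If a packing has $K$ open chains in expectation, then Reroute$(\ell,\theta)$ matches at least $\mu+\theta\,(K-(\ell+2)\theta n)$ vertices in expectation.*

*Proof.* Call a chain of the packing *missed* if $v$ is rejected while $a_1,\dots,a_d$ are all still at their initial locations. The vertex $v$ of an open chain finds no reservation of its own type. So an open chain is missed unless one of the following happens.

- Its vertex $v$ causes a cancellation. This affects at most $x$ chains.
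- One of its reservations is shifted or cancelled. This affects at most $\ell x$ chains.
- One of its reservations is used by time $T$. A reservation of type $t$ used by then has position at most $N_t+x_t$, so this affects at most $x$ open chains.

Only marked reservations are cancelled, so $\mathbb E[x]\le\theta n$. At least $K-(\ell+2)\theta n$ chains are therefore missed in expectation.

Now fix one chain, and fix all randomness except the mark of $a_d$. The chain can be missed only if $a_d$ is unmarked. Suppose that it is missed in that case, and mark $a_d$. The two runs agree until $a_d$ is cancelled, and this happens at the latest when $v$ arrives. Hence
$$\Pr[a_d\text{ is cancelled}]\ge\theta\Pr[\text{the chain is missed}].$$
At most $\sum_t\min\{x_t,(m_t-c_t)^+\}$ chains of the packing have their last reservation cancelled. Sum over the packing and apply Lemma 4.2. ∎

### 4.2 Finding open chains

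**Lemma 4.4.** *If $n^*-\mu\ge4n/\ell$, then there are a time $T$ and a packing with $K\ge(2\ell^2)^{-\ell-1}\,n/\ell$.*

*Proof.* For each $t$, match $\min(c_t,m_t)$ true vertices of type $t$ to initial locations of reservations of type $t$. This matching has size $\mu$, so it has at least $4n/\ell$ vertex-disjoint augmenting paths. At most $(c_t-m_t)^+$ of them start at a vertex of type $t$, and at most $(m_t-c_t)^+$ end at a reservation of type $t$. Every suffix of such a path that starts at an online vertex defines a chain.

Put $\rho_t=m_t/c_t$, with $\rho_t=\infty$ if $c_t=0$, and let $\alpha=1/(2\ell^2)$. Split $(1-1/\ell,1]$ into $\ell$ intervals of length $2\alpha$. For one of them, say $(T-\alpha,T+\alpha]$, at most $n/\ell$ true vertices have a type with $\rho_t$ in the interval. Call $t$ *crowded* if $\rho_t\le T-\alpha$, and *roomy* if $\rho_t>T+\alpha$.

Discard the following paths.

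- Paths with more than $\ell$ offline vertices. There are at most $n/\ell$.
- Paths with an online vertex whose type is neither crowded nor roomy. There are at most $n/\ell$.
- Paths that start at a roomy type. Such a type has $(c_t-m_t)^+\le c_t/\ell$, so there are at most $n/\ell$.

At least $n/\ell$ paths remain. From each, take the chain that starts at its last online vertex of crowded type. All reservations of this chain are roomy; for the last one this holds because its type has $\rho_t>1$. Whenever $a_i$ and $a_{i'}$ have the same type and $i<i'$, delete $a_{i+1},\dots,a_{i'}$. This preserves the chain property and the final type. We obtain a packing in which the types within each chain are distinct.

The conditions for a chain to be open now concern distinct types, so they are independent. By symmetry among the vertices of its crowded type $t$, the condition on $v$ holds with probability
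$$\mathbb E[(N_t-m_t)^+]/c_t\ge T-\rho_t\ge\alpha .$$
The condition on a reservation of roomy type $t$ holds with probability
$$\mathbb E[(m_t-N_t)^+]/m_t\ge1-T/\rho_t\ge\alpha/(T+\alpha)\ge\alpha .$$
So each chain is open with probability at least $\alpha^{\ell+1}$. ∎

### 4.3 Completing the analysis of Reroute

*Proof of Theorem 4.1.* The first claim follows from Lemma 4.2. For the second, let $\ell=\lceil4/\varepsilon\rceil$, so that $4\le\ell\le5/\varepsilon$, and let $\theta=\ell^{-4\ell}$. Since $2\ell^2\le\ell^{2.5}$, Lemma 4.4 gives
$$K\ge\ell^{-2.5\ell-3.5}\,n\ge(\ell+3)\theta n .$$
By Lemma 4.3, this value of $\ell$ adds at least $\theta^2n$ matches to $\mu$ in expectation, and no other value loses any. The expected improvement is at least
$$2^{3-\ell}\ell^{-8\ell}n\ge\ell^{-9\ell}n\ge(\varepsilon/5)^{45/\varepsilon}n.$$
On a perfect instance, $\varepsilon=\eta$. ∎

*Proof of Theorem 1.2.* The upper bound is Theorem 3.2 with a slightly smaller $c$. The function $\varphi$ is decreasing on $[0,1]$, so Theorem 4.1 gives $R_n(\eta)\ge\varphi(\eta)$. For $\eta\le1/5$, this is at least $1-\eta+\eta^{90/\eta}$. ∎

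The same analysis gives a polynomial gain when the errors cannot hide among predicted copies.

**Proposition 4.5.** *Consider a perfect instance with error $\eta>0$ in which $c^*(t)>\hat c(t)$ only if $\hat c(t)=0$. With $\ell=\lceil4/\eta\rceil$ and $\theta=1/(4\ell^3)$, Reroute$(\ell,\theta)$ has ratio $1-\eta+\Omega(\eta^5)$.*

*Proof.* In the proof of Lemma 4.4, discard only the long paths, and remove repeated types from the remaining ones. This gives a packing of at least $3n/\ell$ chains. Each starts at a type with $m_t=0$, and every reservation has a type with $c_t\le m_t$. For $T=1/\ell$, a chain is open with probability at least $T(1-T)^\ell\ge1/(4\ell)$. Lemma 4.3 then gives an expected gain of at least $3n/(32\ell^5)$. ∎

Finally, Reroute can replace Mimic inside TestAndMatch. We use the following fact from [CGLB24, Section 4.2] and [BEM26], which rests on the estimator of [JHW18]: for every fixed $\xi>0$, the first $o(n)$ arrivals suffice to estimate $\eta$ within $\xi$ with probability at least $1-\xi$.

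**Corollary 4.6.** *Given a $\beta$-competitive advice-free algorithm, there is an algorithm that does not know $\eta$ and has ratio at least $\max\{\varphi(\eta),\beta\}-o(1)$ on every perfect instance.*

*Proof.* Let $\xi\to0$ slowly. Since $\varphi$ is uniformly continuous, a prefix of length $o(n)$ gives an estimate $\tilde\eta\in[0,1]$ with $|\varphi(\tilde\eta)-\varphi(\eta)|\le\omega$ with probability $1-o(1)$, for some $\omega=o(1)$. Draw $\tau$ uniformly from $[\beta,\beta+\sqrt\omega]$. Run Reroute, and switch to the baseline after the prefix if $\varphi(\tilde\eta)<\tau$.

With probability $1-o(1)$ we have $|\tau-\varphi(\eta)|>\omega$. Fix such a $\tau$. If $\varphi(\eta)>\tau$, we continue with probability $1-o(1)$ and get ratio $\varphi(\eta)-o(1)$. Otherwise $\varphi(\eta)\le\beta+o(1)$, and we switch with probability $1-o(1)$. This gives ratio $\beta-o(1)$, because the prefix removes $o(n)$ vertices and the rest arrive in uniformly random order. ∎

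## 5 Discussion and future directions

Choo et al. asked whether histogram advice can be used more cleverly than by Mimic. It can, but on perfect instances with $L_1$ error the worst-case improvement is only $\eta^{\Theta(1/\eta)}$. Three questions remain.

1. **Moderate errors.** The constants $c$ and $C$ in Theorem 1.2 are far apart, and Theorem 3.2 overtakes Theorem 3.1 only for very small $\eta$. We do not know how much can be gained when $\eta$ is near $1-\beta$.

2. **Errors of new types.** Proposition 4.5 gives a gain of order $\eta^5$ when no predicted type is undercounted. What is the best exponent?

3. **Other error measures.** The $L_1$ distance charges the same for a vertex of a new type as for an extra copy of a predicted type, yet the possible gains differ exponentially. Is there a measure that separates the two and can still be estimated from a short prefix?
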